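# Keep One Loss: Logarithmic regret in every norm without a common complexity function

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Shalev-Shwartz [2008] proved a tight logarithmic regret bound for inexpensive online algorithms, assuming that every loss is a multiple of one known strongly convex function plus a convex function. We remove this assumption. For losses that are strongly convex with respect to an arbitrary norm, a randomized algorithm attains the same bound in expectation, with the same constant. It stores one past loss, makes one mirror step per round, and does not need to know the norm. In this generality the bound was known for Follow-The-Leader, which stores every loss. We then extend the method to several kinds of curvature at once. Finally, we keep the leading constant with high probability against an adaptive environment.

## 1 Introduction

Strong convexity is a common source of fast rates in online learning. On round $t$ the learner picks $w_t$ from a convex set $S\subseteq\mathbb R^n$ and is then charged $\ell_t(w_t)$. Its regret with respect to $u\in S$ is $\sum_t(\ell_t(w_t)-\ell_t(u))$. When $\ell_t$ is $\sigma_t$-strongly convex, the benchmark for the regret is

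$$\frac12\sum_{t=1}^T\frac{\|v_t\|_*^2}{\sigma_1+\dots+\sigma_t},\tag{1}$$

where $v_t$ is a subgradient at $w_t$. This value cannot be lowered in general. It is the minimax regret of the quadratic game of Abernethy et al. [2008]; see Meunier and Hendrickx [2027] for exact values on bounded Euclidean domains. What can be improved is the class of losses on which an inexpensive algorithm attains it.

The primal-dual framework of Kakade and Shalev-Shwartz [2008] gives (1) for a range of algorithms, from the gradient descent method of Hazan et al. [2007] to Follow-The-Leader (FTL). For general norms, their Theorem 2 assumes that

$$\ell_t=\sigma_tf+g_t\quad\text{for all }t,\tag{2}$$

where $f$ is a known 1-strongly convex *complexity function* and $g_t$ is convex. The vectors in the bound are then subgradients of $g_t$. For the Euclidean norm, (2) always holds. For other norms it is a real restriction: we give 1-strongly convex losses for which (2) forces the common coefficient of $f$ below $2/n$.

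We know of two ways to proceed without (2). The first is FTL, which satisfies (1) in every norm [McMahan, 2017, Orabona, 2019], but minimizes a sum of $t$ losses after round $t$. The second is to regularize with a strongly convex function that lies below the squared norm, as in Juditsky and Nesterov [2014]. This loses a factor that depends on the norm, and equals $n$ for $L_\infty$. The Online Newton Step [Hazan et al., 2007] also pays a factor of $n$. The mirror descent bound of Zhou et al. [2020] relaxes the Lipschitz condition but keeps (2).

We show that the full generality of FTL is available at the cost of one mirror step per round. The complexity function is a randomly chosen past loss, and the newest loss replaces it with probability $\sigma_t/(\sigma_1+\dots+\sigma_t)$. At every update, a linear correction preserves the value and the slope of the learner's objective at the current point. The strong convexity of the objective is then preserved exactly, and weak duality is preserved in expectation. These two facts are enough to prove (1).

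Several ingredients are borrowed. The replacement rule is reservoir sampling [Chao, 1982, Vitter, 1985]. Sample losses serve as mirror maps in statistical preconditioning [Shamir et al., 2014, Hendrikx et al., 2020], where the analysis relies on the losses being similar. Online kernel methods subsample stored examples [Zhao et al., 2012] and curvature terms [Calandriello et al., 2017]. To our knowledge, the exchange step and the resulting exact bound for arbitrary loss sequences are new.

Section 2 fixes notation, and Section 3 analyzes the simplest algorithm. Section 4 places it in a primal-dual template that recovers both bounds of Kakade and Shalev-Shwartz. Section 5 treats more general curvature, and Section 6 gives high-probability bounds.

## 2 Mathematical Background

We write $\sigma_{1:t}=\sum_{i\le t}\sigma_i$. The norm $\|\cdot\|$ is arbitrary but fixed, and $\|\cdot\|_*$ is its dual. The set $S$ is nonempty, closed and convex. A *loss* is a closed convex function that is finite on $S$ and equals $+\infty$ elsewhere.

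For a subgradient $\xi\in\partial\ell(w)$, define the remainder

$$B_\ell(u;w,\xi)=\ell(u)-\ell(w)-\langle\xi,u-w\rangle\ \ge 0 .$$

A loss is $\sigma$-strongly convex if, for all $u,w\in S$ and $a\in[0,1]$,

$$\ell(au+(1-a)w)\le a\ell(u)+(1-a)\ell(w)-\tfrac\sigma2a(1-a)\|u-w\|^2 .$$

This implies $B_\ell(u;w,\xi)\ge\frac\sigma2\|u-w\|^2$. We will combine this with the inequality

$$\langle v,x\rangle+\frac\sigma2\|x\|^2\ \ge\ -\frac{\|v\|_*^2}{2\sigma}.\tag{3}$$

If $f$ is a strongly convex loss, its Fenchel conjugate $f^*$ is differentiable. The point $w=\nabla f^*(\theta)$ is the unique minimizer of $f-\langle\theta,\cdot\rangle$, and $\theta\in\partial f(w)$.

All losses have the same domain, so the following sum rule applies to them [Rockafellar, 1970, Theorem 23.8].

**Lemma 1** *For losses $\ell_i$ and weights $\alpha_i>0$, we have $\partial(\sum_i\alpha_i\ell_i)(w)=\sum_i\alpha_i\partial\ell_i(w)$ for every $w$.*

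The environment may choose $\ell_t$ and $\sigma_t$ after seeing $w_t$ and all the learner's earlier coins. The coins of round $t$ are tossed after this choice, and $\mathbb E_t$ denotes expectation over them given the past. We condition on any randomness of the environment. Every coin has finitely many outcomes, so all expectations are finite sums. As (1) requires, we assume that $\partial\ell_t(w_t)$ is nonempty.

## 3 Warmup: Mirror Descent with a Sampled Loss

Assume that $\ell_t$ is $\sigma_t$-strongly convex, with $\sigma_t>0$. The algorithm of Figure 1 keeps one normalized loss $f_t$, together with a subgradient of it at the current point.

> Choose any $w_1\in S$
>
> FOR $t=1,\dots,T$:
>
> 1. Predict $w_t$, and receive $\sigma_t$ and $v_t\in\partial\ell_t(w_t)$
> 2. With probability $\sigma_t/\sigma_{1:t}$ set $(f_t,\theta)=(\ell_t/\sigma_t,\ v_t/\sigma_t)$; otherwise set $(f_t,\theta)=(f_{t-1},\theta_t)$
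> 3. Set $\theta_{t+1}=\theta-v_t/\sigma_{1:t}$ and $w_{t+1}=\nabla f_t^*(\theta_{t+1})$

Figure 1: Mirror descent with a sampled loss. On the first round the probability in Step 2 is one.

Every $f_t$ is 1-strongly convex, and $\theta_{t+1}\in\partial f_t(w_{t+1})$. For $u\in S$, let $Z_0(u)=0$ and

$$Z_t(u)=\sigma_{1:t}\,B_{f_t}(u;w_{t+1},\theta_{t+1})\ \ge0 .$$

The next lemma shows that this potential pays for the regret on average.

**Lemma 2** *For every $t$ and every $u\in S$,*

$$\ell_t(w_t)-\ell_t(u)+\mathbb E_tZ_t(u)\ \le\ Z_{t-1}(u)+\frac{\|v_t\|_*^2}{2\sigma_{1:t}} .$$

**Proof** For both outcomes of Step 2 we have $\theta\in\partial f_t(w_t)$. Define

$$F(x)=\langle v_t,x-w_t\rangle+\sigma_{1:t}B_{f_t}(x;w_t,\theta).$$

Up to an additive constant, $F$ equals $\sigma_{1:t}(f_t-\langle\theta_{t+1},\cdot\rangle)$. Hence $Z_t(u)=F(u)-F(w_{t+1})$. Strong convexity of $f_t$ and (3) give $F(w_{t+1})\ge-\|v_t\|_*^2/(2\sigma_{1:t})$.

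The vectors $w_t$ and $v_t$ are fixed before the coin is tossed. Averaging over its two outcomes gives

$$\mathbb E_tF(u)=\langle v_t,u-w_t\rangle+B_{\ell_t}(u;w_t,v_t)+Z_{t-1}(u)=\ell_t(u)-\ell_t(w_t)+Z_{t-1}(u).$$

The lemma follows from these three facts. ∎

Summing over $t$ and dropping $Z_T(u)\ge0$ gives the following.

**Corollary 1** *Let each $\ell_t$ be $\sigma_t$-strongly convex with respect to $\|\cdot\|$. For every $u\in S$, the algorithm of Figure 1 satisfies*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\ \le\ \frac12\,\mathbb E\sum_{t=1}^T\frac{\|v_t\|_*^2}{\sigma_{1:t}} .$$

*If $\sigma_t\ge\sigma$ and $\|v_t\|_*\le G$, the right-hand side is at most $\frac{G^2}{2\sigma}(1+\ln T)$.*

For a fixed loss sequence, we may take $u$ to be the minimizer of the total loss. The expected number of rounds on which the algorithm stores a loss is then $\sum_t\sigma_t/\sigma_{1:t}\le1+\ln(\sigma_{1:T}/\sigma_1)$. On all other rounds it reads only $\sigma_t$ and one subgradient.

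The norm appears nowhere in Figure 1. If $\sigma_t=\sigma$ for all $t$, then $\sigma$ also cancels: the algorithm replaces its mirror map by $\ell_t$ with probability $1/t$ and uses step size $1/t$. This one algorithm satisfies the corollary for every valid norm and every valid $\sigma$.

The next proposition, proved in Appendix A, measures what a fixed complexity function loses.

**Proposition 1** *Let $S=\mathbb R^n$. In (a) and (b), each of $\ell_1,\dots,\ell_n$ is 1-strongly convex in the stated norm. Suppose that $f$ is 1-strongly convex in that norm and that every $\ell_i-\sigma f$ is convex.*

*(a) For the $L_q$ norm with $1<q<2$, and $\ell_i(w)=\frac{\|w-e_i\|_q^2}{2(q-1)}$, we have $\sigma\le n^{1-2/q}/(q-1)$.*

*(b) For the $L_\infty$ norm, and $\ell_i(w)=w^\top(I+s_is_i^\top)^{-1}w$ with $s_1,\dots,s_n$ the rows of a Hadamard matrix, we have $\sigma<2/n$.*

*Moreover, if $0\le R(x)\le\frac12\|x\|_\infty^2$ for all $x$ and $R$ is $\sigma$-strongly convex in the $L_\infty$ norm, then $\sigma\le1/n$.*

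The losses in (a) are translates of $\phi=\|\cdot\|_q^2/(2(q-1))$, the $L_q$ complexity function of Kakade and Shalev-Shwartz. For any losses of the form $\phi(w-y_t)$, Step 3 reads $w_{t+1}=y+\nabla\phi^*(\theta_{t+1})$, where $y$ is the stored center. It takes $O(n)$ time and memory.

## 4 A Primal-Dual Algorithm without a Common Complexity Function

We now isolate the step that made Lemma 2 work and build a template around it. A *model* is a function of the form

$$Q(w)=\sum_i\alpha_i\ell_i(w)+\langle\lambda,w\rangle+b,\qquad\alpha_i\ge0 .$$

A loss is *active* if its weight is positive. Sums range over active losses, and only these need to be stored. The minimum of the model, $b-(\sum_i\alpha_i\ell_i)^*(-\lambda)$, serves as the dual objective.

An *anchor* of a model is a point $z\in S$ together with subgradients $\xi_i\in\partial\ell_i(z)$ of the active losses. Its *slope* is $s=\lambda+\sum_i\alpha_i\xi_i$. The following exchange lemma allows us to change the weights at an anchor.

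**Lemma 3** *Let $P$ be a model with weights $\alpha$, and let $(z,\xi)$ be an anchor with slope $s$. Let $\alpha'\ge0$ be random weights with $\mathbb E\alpha'\le\alpha$ coordinatewise. Then*

$$Q=P+\sum_i(\alpha_i'-\alpha_i)B_{\ell_i}(\cdot\,;z,\xi_i)\tag{4}$$

*is a model with weights $\alpha'$. For all $u\in S$ it satisfies $\mathbb EQ(u)\le P(u)$ and*

$$Q(u)=P(z)+\langle s,u-z\rangle+\sum_i\alpha_i'B_{\ell_i}(u;z,\xi_i).\tag{5}$$

**Proof** A zero weight stays zero, so $Q$ is well defined. Each remainder is $\ell_i$ minus an affine function, so $Q$ is a model with weights $\alpha'$. The remainders are nonnegative, which gives $\mathbb EQ(u)\le P(u)$. Expanding each loss around $z$ gives $P(u)=P(z)+\langle s,u-z\rangle+\sum_i\alpha_iB_{\ell_i}(u;z,\xi_i)$, and (5) follows. ∎

The template is given in Figure 2. As in optimistic methods [Rakhlin and Sridharan, 2013], it accepts a *hint* $h_t$, which is any loss known before the prediction. Without a hint we put $h_t=0$. If a hint is given on the first round, we assume that it attains its minimum.

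> Set $Q_0=0$
>
> FOR $t=1,\dots,T$:
>
> 1. Predict $w_t\in\operatorname{argmin}_{w\in S}\ Q_{t-1}(w)+h_t(w)$
> 2. Receive $\ell_t$, $\sigma_t$ and $v_t\in\partial\ell_t(w_t)$. Let $P_t=Q_{t-1}+\ell_t$, with weights $\alpha$
> 3. Choose the lazy anchor or the aggressive anchor of $P_t$
> 4. Draw $\alpha'\ge0$ with $\mathbb E_t\alpha'\le\alpha$ such that every outcome has $\sum_i\alpha'_i\sigma_i=\sigma_{1:t}$
> 5. Obtain $Q_t$ from $P_t$ by (4)

Figure 2: A randomized primal-dual template. The two anchors are defined in the text.

By Lemma 1, optimality in Step 1 provides a vector $\mu_t\in\partial h_t(w_t)$ and an anchor of $Q_{t-1}$ at $w_t$ with slope $-\mu_t$. Without a hint, $\mu_t=0$. Adding $\xi_t=v_t$ gives the *lazy anchor* of $P_t$, whose slope is $v_t-\mu_t$. The *aggressive anchor* lies at the minimizer of $P_t$ and has slope zero. It also exists by Lemma 1.

**Theorem 1** *Let each $\ell_t$ be $\sigma_t$-strongly convex with respect to an arbitrary norm, with $\sigma_t>0$. For every $u\in S$, every instance of Figure 2 satisfies*

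$$\mathbb E\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\ \le\ \frac12\,\mathbb E\sum_{t=1}^T\frac{\|v_t-\mu_t\|_*^2}{\sigma_{1:t}} .$$

*Step 4 can be carried out so that every $Q_t$, $t\ge1$, has exactly one active loss.*

**Proof** Let $\mathcal D_t=\min_SQ_t$. By Lemma 3, $\mathbb E_tQ_t(u)\le Q_{t-1}(u)+\ell_t(u)$. Weak duality therefore holds in expectation:

$$\mathbb E\,\mathcal D_T\ \le\ \mathbb E\,Q_T(u)\ \le\ \mathbb E\sum_{t=1}^T\ell_t(u).\tag{6}$$

We claim that, for every outcome of the coins,

$$\mathcal D_t\ \ge\ P_t(w_t)-\frac{\|v_t-\mu_t\|_*^2}{2\sigma_{1:t}} .\tag{7}$$

For the lazy anchor, the last sum in (5) is at least $\frac{\sigma_{1:t}}2\|u-w_t\|^2$, so (3) gives (7). Since $\sum_i\alpha_i\sigma_i=\sigma_{1:t}$ as well, the same argument with $\alpha'=\alpha$ bounds $\min P_t$ below by the right-hand side of (7). For the aggressive anchor, (5) with $s=0$ gives $\mathcal D_t=\min P_t$. This proves the claim.

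Now $P_t(w_t)\ge\mathcal D_{t-1}+\ell_t(w_t)$ and $\mathcal D_0=0$. Summing (7) and applying (6) gives the regret bound.

For the last statement, keep $\ell_1$ on the first round. On a later round, let $\ell_i$ be the active loss of $Q_{t-1}$, so that $\alpha_i=\sigma_{1:(t-1)}/\sigma_i$ and $\alpha_t=1$. With probability $\sigma_t/\sigma_{1:t}$ take $(\alpha_i',\alpha_t')=(0,\sigma_{1:t}/\sigma_t)$, and otherwise take $(\sigma_{1:t}/\sigma_i,0)$. Both conditions of Step 4 hold. ∎

We close the section with some instances.

**Example 1 (Follow-The-Leader)** With no hints and $\alpha'=\alpha$, the model is the cumulative loss and the algorithm is FTL.

**Example 2 (One stored loss)** With no hints, the lazy anchor and the rule from the proof, we obtain Figure 1. The aggressive anchor gives a counterpart of online coordinate-dual-ascent. It minimizes a weighted sum of two losses and a linear term, and then discards one of the two losses.

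**Example 3 (A common complexity function)** Suppose that (2) holds and that $\sigma_t$ is known in advance. Take $h_t=\sigma_tf$ and $v_t=\mu_t+\gamma_t$ with $\gamma_t\in\partial g_t(w_t)$. The bound becomes $\frac12\sum_t\|\gamma_t\|_*^2/\sigma_{1:t}$, as in Theorem 2 of Kakade and Shalev-Shwartz.

We may also replace each $g_t$ by its tangent at $w_t$, which can only increase the regret. If the lazy anchor uses the same subgradient of $f$ in every loss, then $B_{\ell_i}=\sigma_iB_f$ and the sum in (4) vanishes. The coins have no effect, and we recover their deterministic update $w_t=\nabla f^*(-\gamma_{1:(t-1)}/\sigma_{1:t})$.

**Example 4 (Slowly changing losses)** Let the losses be differentiable on $S=\mathbb R^n$, and take $h_t=\ell_{t-1}$ for $t>1$. The numerators in the bound become $\|\nabla\ell_t(w_t)-\nabla\ell_{t-1}(w_t)\|_*^2$. Two losses are kept between rounds.

## 5 Generalized curvature

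Different losses may be curved in different directions, or according to different norms. A single number $\sigma_t$ does not record this. We show that one stored loss for each kind of curvature is enough.

**Definition 1** *Fix functions $\rho_1,\dots,\rho_r:S\times S\to\mathbb R_+$. A loss $\ell$ has curvature $\boldsymbol\sigma\in\mathbb R_+^r$ if $B_\ell(u;w,\xi)\ge\sum_j\sigma^{(j)}\rho_j(u,w)$ for all $u,w\in S$ and all $\xi\in\partial\ell(w)$.*

We now read the equality in Step 4 as $\sum_i\alpha_i'\boldsymbol\sigma_i=\boldsymbol\sigma_{1:t}$ in $\mathbb R^r$. The algorithm uses the vectors $\boldsymbol\sigma_t$, but not the functions $\rho_j$.

**Theorem 2** *Let $\ell_t$ have curvature $\boldsymbol\sigma_t$, with $\boldsymbol\sigma_1\ne0$. Assume that the minima in Figure 2 are attained, as they are when $S$ is compact. For every $u\in S$, every instance of Figure 2 satisfies*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\mathbb E\sum_{t=1}^T\Psi_t,\qquad
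\Psi_t=\sup_{x\in S}\Big\{\langle v_t-\mu_t,w_t-x\rangle-\sum_{j=1}^r\sigma^{(j)}_{1:t}\rho_j(x,w_t)\Big\}.$$

*Step 4 can be carried out so that every $Q_t$ has at most $r$ active losses.*

The proof is in Appendix B.

**Example 5** Let $\rho_j(u,w)=\frac12\|u-w\|_{(j)}^2$ for arbitrary seminorms, and put $\|x\|_t^2=\sum_j\sigma_{1:t}^{(j)}\|x\|_{(j)}^2$. Whenever $\|\cdot\|_t$ is a norm, $\Psi_t\le\frac12\|v_t-\mu_t\|_{t,*}^2$. No individual loss has to be curved in every direction.

**Example 6** Let $r=1$ and $\rho(u,w)=\|u-w\|^p/p$ with $p>2$, which describes uniformly convex losses. Then $\Psi_t\le\|v_t-\mu_t\|_*^q/(q\,\sigma_{1:t}^{\,q-1})$, where $1/p+1/q=1$.

**Example 7** Let $r=1$, let $\rho$ be a Bregman divergence, and use no hints. If $\langle v_t,w_t-x\rangle\le G\sqrt{2\rho(x,w_t)}$ for all $x\in S$, then $\Psi_t\le G^2/(2\sigma_{1:t})$. This is the bound of Zhou et al. [2020], obtained with one stored loss and no knowledge of the reference function.

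## 6 High-probability bounds

The bounds above concern the mean regret against a fixed comparator. We now control the regret against the best point in hindsight, with high probability. Assume that every loss is $\sigma$-strongly convex and has, at each point of $S$, a subgradient of dual norm at most $G$. Put $c=G^2/\sigma$.

Markov's inequality does not apply directly, because a small mean could come from rare runs with very negative regret. However, a run whose regret has become very negative can pay for a restart. Figure 3 makes restarts available. It uses dyadic lifetimes in the style of Hazan and Seshadhri [2009], and the specialist weights of Freund et al. [1997] and Adamskiy et al. [2016].

> FOR $t=1,\dots,T$:
>
> 1. Start $m$ independent copies of Figure 1, each with weight $1/(mt(t+1))$. They live for $d(t)$ rounds
> 2. Predict the weighted average $w_t$ of the predictions $w_t^i$ of the live copies
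> 3. Multiply the weight of each live copy by $\exp\big((\ell_t(w_t)-\ell_t(w_t^i))/c\big)$
> 4. Update each live copy, using a subgradient at $w_t^i$ of dual norm at most $G$

Figure 3: A pool of copies. Here $d(1)=T$, and for $t>1$, $d(t)$ is the largest power of two dividing $t-1$.

**Theorem 3** *Let $T\ge2$ and $\delta\in(0,1)$. Put $\Lambda=\ln(T/\delta)$ if the losses are fixed in advance, and $\Lambda=\ln(T/\delta)+n\ln(1+4T)$ if the environment is adaptive. There is a choice $m=O(\Lambda\ln T\ln(T\Lambda))$ for which, with probability at least $1-\delta$, Figure 3 satisfies*

$$\sum_{t=1}^T\ell_t(w_t)-\min_{u\in S}\sum_{t=1}^T\ell_t(u)\ \le\ \frac{G^2}{2\sigma}(1+\ln T)+\frac{G^2}{\sigma}\big(2+\ln(2m)\big).$$

*At most $m(2+\log_2T)$ losses are kept between rounds.*

The proof is in Appendix C. For a fixed sequence, the second term is of order $c\ln\ln(T/\delta)$, and the number of stored losses is polylogarithmic and independent of $n$. An adaptive environment adds only $O(c\ln n)$ to the regret, even if it sees all past coins.

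## 7 Summary

We removed the common complexity function from the logarithmic regret theorem of Kakade and Shalev-Shwartz, while keeping its constant and its single mirror step per round. The table compares the guarantees, with $\mathcal B=\frac{G^2}{2\sigma}(1+\ln T)$. In the first row, $G$ bounds the subgradients of $g_t$.

| Algorithm | Losses | Losses stored | Regret |
|---|---|---|---|
| Mirror descent with fixed $f$ | of the form (2) | none | $\mathcal B$ |
| Gradient descent in the John ellipsoid norm | any norm | none | $n\mathcal B$ |
| Follow-The-Leader | any norm | $T$ | $\mathcal B$ |
| Figure 1 | any norm | 1 | $\mathcal B$ in expectation |
| Figure 3 | any norm | $O(m\ln T)$ | $\mathcal B+O(c\ln m)$ with probability $1-\delta$ |

The generality has two costs. The learner is randomized, and it must be able to minimize one loss plus a linear function, where the earlier algorithm minimized $f$ plus a linear function. We do not know whether a deterministic algorithm can attain (1) in every norm while storing a bounded number of losses.

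## A Proof of Proposition 1

We may assume $\sigma>0$. By Alexandrov's theorem, the convex function $f$ has a second-order expansion at almost every point $w$. At such a point, let $H=\sigma\nabla^2f(w)$. Then $x^\top Hx\ge\sigma\|x\|^2$ for all $x$. Also $H\preceq\nabla^2\ell_i(w)$ whenever $\ell_i$ is twice differentiable at $w$.

(a) The function $\|\cdot\|_q^2/(2(q-1))$ is 1-strongly convex in the $L_q$ norm [Shalev-Shwartz, 2007], and so are its translates. Take $w$ as above, close to $0$ and with nonzero coordinates. With $a_i=|w_i-1|/\|w-e_i\|_q$, differentiation gives

$$(q-1)\,\partial_{ii}\ell_i(w)=(2-q)a_i^{2q-2}+(q-1)a_i^{q-2}.$$

This tends to $1$ as $w\to0$, so $\operatorname{tr}H\le(n+o(1))/(q-1)$. For a uniformly random sign vector $x$, we also have $\operatorname{tr}H=\mathbb E\,x^\top Hx\ge\sigma n^{2/q}$. Letting $w\to0$ proves (a).

(b) The Hessian of $\ell_i$ is $A_i=2(I+s_is_i^\top)^{-1}$, and $A_i^{-1}$ has unit diagonal. By the Cauchy-Schwarz inequality, $x_j^2\le(A_i^{-1})_{jj}\,x^\top A_ix=x^\top A_ix$. Thus $\ell_i$ is 1-strongly convex in the $L_\infty$ norm. Since $\sum_is_is_i^\top=nI$ and $H_{jj}\ge\sigma$,

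$$n\sigma\le\operatorname{tr}H=\frac1n\sum_is_i^\top Hs_i\le\frac1n\sum_is_i^\top A_is_i=\frac{2n}{n+1}<2 .$$

For the last claim, strong convexity gives $\frac12(R(x+e_j)+R(x-e_j))\ge R(x)+\sigma/2$. Start at $0$ and add independent random signs, one coordinate at a time. The resulting sign vector $x$ satisfies $n\sigma/2\le\mathbb ER(x)\le1/2$. ∎

## B Proof of Theorem 2

We first give the rounding rule. It is one step of the cube method of Deville and Tillé [2004].

**Lemma 4** *Given $r+1$ positive weights $\alpha_i$ and vectors $\boldsymbol\sigma_i\in\mathbb R^r_+$, there are random weights $\alpha'\ge0$ with $\mathbb E\alpha'\le\alpha$ such that every outcome has at most $r$ nonzero weights and satisfies $\sum_i\alpha_i'\boldsymbol\sigma_i=\sum_i\alpha_i\boldsymbol\sigma_i$.*

**Proof** If some $\boldsymbol\sigma_i$ is zero, set its weight to zero. Otherwise choose $\beta\ne0$ with $\sum_i\beta_i\boldsymbol\sigma_i=0$. The vectors are nonnegative and nonzero, so $\beta$ has entries of both signs.

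Let $a_+,a_->0$ be the largest numbers such that $\alpha+a_+\beta\ge0$ and $\alpha-a_-\beta\ge0$. Both vectors have a zero entry. Choose the first with probability $a_-/(a_++a_-)$, and the second otherwise. The mean is $\alpha$. ∎

**Proof [of Theorem 2]** Since $\boldsymbol\sigma_{1:t}\neq0$, every $Q_t$ with $t\ge1$ has an active loss, and the anchors exist by Lemma 1. Inequality (6) did not use strong convexity, so it still holds.

At the lazy anchor, (5) and Definition 1 give $\mathcal D_t\ge P_t(w_t)-\Psi_t$. Taking $\alpha'=\alpha$ gives the same bound for $\min P_t$, which equals $\mathcal D_t$ at the aggressive anchor. Now use $P_t(w_t)\ge\mathcal D_{t-1}+\ell_t(w_t)$, sum over $t$, and apply (6).

To keep at most $r$ losses, apply Lemma 4 whenever $P_t$ has $r+1$ active losses, and take $\alpha'=\alpha$ otherwise. ∎

## C Proof of Theorem 3

All lifetimes are cut off at round $T$. Define

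$$a=\tfrac12(1+\ln T),\qquad J=1+\lfloor\log_2T\rfloor,\qquad L=\ln\big(mT(T+1)\big),\qquad K=L+J(L+a+1).$$

Let $m$ be the least positive integer with $m\ge(K+a+3)\Lambda$. Since $K=O(\ln T\ln(mT))$, this integer exists and has the stated order.

Among start times $s>1$, those with the same value of $d(s)$ have disjoint lifetimes, and $d(s)$ takes at most $J$ values. Hence at most $m(J+1)$ copies are alive at once. This proves the memory bound.

The losses are $G$-Lipschitz on $S$. Adding the strong convexity inequalities at two points $x,y\in S$ gives $\sigma\|x-y\|^2\le2G\|x-y\|$. Therefore

$$\|x-y\|\le2G/\sigma\qquad\text{and}\qquad|\ell_t(x)-\ell_t(y)|\le2c .\tag{8}$$

The first lemma is the standard guarantee for specialist weights.

**Lemma 5** *If copy $i$ starts on round $s$ and is alive on round $t$, then*

$$\sum_{k=s}^t\big(\ell_k(w_k)-\ell_k(w_k^i)\big)\le c\ln\big(ms(s+1)\big).$$

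**Proof** Restrict a loss to a segment of $S$, parametrized by length in the norm. Any mollification $\varphi$ of this restriction satisfies $\varphi''\ge\sigma\ge(\varphi')^2/c$, so $e^{-\varphi/c}$ is concave. Passing to the limit shows that $e^{-\ell_k/c}$ is concave on $S$.

By Jensen's inequality, Step 3 does not increase the total weight of the live copies. Give future copies their initial weights, and let expired copies keep their last weights. The total weight starts below one and never increases. So each weight stays at most one, which is the claim. ∎

Fix $u\in S$ and a start time $s$. For each copy $i$ started at $s$, let

$$R_t^i=\frac1c\sum_{k=s}^t\big(\ell_k(w_k^i)-\ell_k(u)\big).$$

Call $(s,u)$ *good* if one of these copies has $R_t^i\le-K$ on some round of its life, or has $R^i_t\le a+1$ on the last round of its life.

**Lemma 6** *The probability that $(s,u)$ is not good is at most $e^{-\Lambda}$.*

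**Proof** Let $Z_t^i$ be the potential of Section 3 for copy $i$, with $Z^i_{s-1}=0$. Put

$$Y_t^i=K+2+R_t^i+\frac{Z_t^i(u)}c+\Big(a-\frac12\sum_{k=1}^{t-s+1}\frac1k\Big).$$

Then $Y_{s-1}^i=K+a+2$, and Lemma 2 gives $\mathbb E_tY_t^i\le Y_{t-1}^i$. The last two terms of $Y_t^i$ are nonnegative.

Let $\tau$ be the first round on which some $R_t^i\le-K$, or the last round of the lifetime if there is no such round. By (8), $R_t^i\ge-K-2$ for all $i$ and all $t\le\tau$. Hence $Y_t^i\ge0$ on these rounds.

An adaptive environment may correlate the copies. However, their coins on round $t$ are independent given the past and $\ell_t$. Thus, on the event $\{t\le\tau\}$,

$$\mathbb E_t\prod_iY_t^i=\prod_i\mathbb E_tY_t^i\le\prod_iY_{t-1}^i .$$

Optional stopping gives $\mathbb E\prod_iY_\tau^i\le(K+a+2)^m$. If $(s,u)$ is not good, every $Y_\tau^i$ exceeds $K+a+3$. By Markov's inequality, this has probability at most

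$$\Big(1-\frac1{K+a+3}\Big)^m\le e^{-\Lambda}.$$

∎

**Proof [of Theorem 3]** For a fixed loss sequence, let $U$ contain only the minimizer of the total loss. For an adaptive environment, let $U$ be a maximal $G/(\sigma T)$-separated subset of $S$. By (8) and a volume comparison, $|U|\le(1+4T)^n$. In both cases, some point of $U$ has total loss within $c$ of the minimum over $S$.

By Lemma 6 and a union bound, with probability at least $1-\delta$ all pairs $(s,u)$ with $s\le T$ and $u\in U$ are good. Assume this event, and fix $u\in U$.

We cut the rounds into consecutive segments, beginning at $s=1$. If some copy started at $s$ reaches $R_t^i\le-K$, we end the segment at the first such round $t$ and call it *short*. Otherwise the segment is the whole lifetime of these copies, and we call it *full*. The next segment begins on the following round.

By Lemma 5 and goodness, the learner's regret with respect to $u$ is at most $c(L-K)$ on a short segment, and at most $c(L+a+1)$ on a full one.

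If the first segment is full, it covers all $T$ rounds. Lemma 5 with $s=1$ then bounds the regret by $c(a+1+\ln(2m))$.

Suppose instead that the first segment is short. For $s>1$ we have $d(s+d(s))\ge2d(s)$, so at most $J$ full segments occur in a row. Group each short segment with the full segments that immediately follow it. Each group contributes at most $c\,(L-K+J(L+a+1))=0$, so the total regret is nonpositive.

In both cases the regret with respect to every $u\in U$ is at most $c(a+1+\ln(2m))$. Adding $c$ to pass from $U$ to $S$ completes the proof. ∎
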